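\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sym}{\mathbb{S}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Complex scaling policy iteration for discrete-time linear systems\\
with multiplicative noise and arbitrary quadratic weights}
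\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy iteration (PI) for linear-quadratic problems has to start from a stabilizing gain. Scaling policy iteration removes this requirement for deterministic, controllable and observable systems with the usual sign conditions on the weights, but gives no bound on the number of steps. We replace its real scaling factor by a complex matrix, and treat discrete-time systems with i.i.d.\ multiplicative noise and an arbitrary symmetric weight. Our only assumption is that the Riccati equation has a mean-square stabilizing solution. Without any initial gain, $O(\log^2(\kappa/\varepsilon))$ policy evaluations give this solution to accuracy $\varepsilon$, together with a stabilizing gain whose cost matrix is equally close to it. Here $\kappa$ bounds the norms of the problem data, the solution, its gain and its closed-loop Gramian, and the constant does not depend on the dimensions. If the input block of the Riccati equation is invertible at the solution and $\kappa$ also bounds its inverse, the count is $O(\log^2\kappa+\log\log(1/\varepsilon))$. If there is no stabilizing solution, a quantity computed by the algorithm diverges. A model-free version has the same guarantees when the data are exact and satisfy a rank condition; for noisy systems, exact conditional second moments are needed. Finally, we give regulator problems on which the original real scaling method needs $\Omega(\sqrt\kappa)$ evaluations.
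\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal regulation, $H_\infty$ control and zero-sum games for linear systems all lead to the stabilizing solution of an algebraic Riccati equation (ARE). Policy iteration (PI) computes this solution through a sequence of Lyapunov equations \citep{hewer}. Each of them can be written as a regression on measured data, which makes PI a basic tool of reinforcement learning. Its classical convergence theory has two restrictions. The first gain must be stabilizing, and the weights must have signs that make the iterates monotone.

Much work has addressed the first restriction. \citet{lamperski} increases a discount factor, and \citet{chen} use a spectral shift in continuous time. The scaling policy iteration (SPI) of \citet{pang} multiplies the system matrices by a small real number and raises it to one, with one evaluation and one improvement per step. Their main theorems state that SPI converges from any initial gain, with a model or with exact data. They assume that the system is deterministic, that $(A,B)$ is controllable, that $(A,\sqrt Q)$ is observable, and that $Q\succeq0$ and $R\succ0$. For related discount methods, \citet{perdomo}, \citet{zhao} and \citet{zhangjia} bound the number of discount updates by a polynomial in the optimal cost. Recent initialization schemes include a finite-horizon bootstrap \citep{wuzhu} and homotopies for systems with multiplicative noise \citep{cao,handwerker}.

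The second restriction is harder to remove. For a known deterministic system, invariant subspace and doubling methods can dispense with sign conditions \citep{bini}. They rest on a symplectic pencil, which is lost under multiplicative noise. In that setting, semidefinite programming \citep{aitrami} and monotone Newton iterations \citep{damm} apply when the Riccati operator is concave. The nested iterations for games \citep{lanzon,dragan,wang} use convexity in one input and concavity in the other. \citet{lee} proves convergence of a single-loop method for deterministic $H_\infty$ control from non-stabilizing gains when $Q\succ0$, and leaves general quadratic supply rates open. We know of no method that is proved to find the stabilizing solution under multiplicative noise with no sign conditions at all.

This paper gives such a method, called complex scaling policy iteration (CSPI), and makes three contributions. First, we show that a scaled ARE with an imaginary parameter always has a distinguished solution. This solution approaches the stabilizing solution at an explicit rate whenever the latter exists, and it detects nonexistence (Lemma~\ref{lem:distance}). Second, we follow it with one improvement and one Lyapunov equation per step. The number of steps is quadratic in the logarithm of a condition number and has no further dependence on the dimensions (Theorem~\ref{thm:main}). Thus all the structural assumptions of \citet{pang} are replaced by the existence of the matrix to be computed, and convergence is replaced by an explicit bound. Third, we give a model-free version for exact data that does not need to know the condition number (Theorem~\ref{thm:free}).

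Some of our tools come from other subjects. Adding an imaginary shift and applying the fixed point theorem of \citet{earle} is the approach of \citet{helton} to a quadratic matrix equation of free probability, and of \citet{guo} to the equation $X+A^TX^{-1}A=Q$. The shifted solution is an analogue of a Weyl--Titchmarsh function, and Lemma~\ref{lem:distance} is in the spirit of the Julia--Carath\'eodory theorem. \citet{chhaibi} chain Newton steps towards the real axis for a scalar equation, and polynomial predictors are standard in numerical continuation \citep{allgower}.

Section~\ref{sec:problem} states the problem and three auxiliary results. Sections~\ref{sec:based} and~\ref{sec:free} develop the model-based and model-free algorithms. Section~\ref{sec:examples} compares them with real scaling on two examples, and Section~\ref{sec:conclusion} closes the paper.

\begin{notation}
We write $\|\cdot\|$ for the Euclidean norm, the spectral norm, and the norm that the latter induces on linear maps of matrices. The transpose of $X$ is $X^T$, its conjugate transpose is $X^\dagger$, its spectral radius is $\rho(X)$, and $\ii=\sqrt{-1}$. The spaces of real and complex symmetric ($X^T=X$) matrices are $\Sym^n$ and $\Sym^n_{\mathbb C}$. Real and imaginary parts are taken entrywise. For $X\in\Sym^n_{\mathbb C}$ we have $\Im(v^\dagger Xv)=v^\dagger(\Im X)v$. We put $\cU=\{X\in\Sym^n_{\mathbb C}:\Im X\succ0\}$. The blocks of a matrix of order $n+m$ carry the subscripts $xx$, $xu$, $ux$ and $uu$.
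\end{notation}

\section{Problem formulation and preliminaries}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:system}
x_{k+1}=A_kx_k+B_ku_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m .
\end{equation}
The matrices $\Theta_k=[A_k\ \ B_k]$ are independent copies of a real random matrix $\Theta=[A\ \ B]$ with finite second moments. The initial state is deterministic, and $u_k$ may depend on $\Theta_0,\dots,\Theta_{k-1}$. A constant $\Theta$ gives a deterministic system. The performance index is
\begin{equation}\label{eq:cost}
V=\sum_{k\ge0}\E\, z_k^TWz_k,\qquad
z_k=\begin{bmatrix}x_k\\u_k\end{bmatrix},\qquad
W=\begin{bmatrix}Q&C\\C^T&R\end{bmatrix}\in\Sym^{n+m}.
\end{equation}
No sign or rank condition is imposed on $W$. For complex matrices $X$ and $K$, define
\[
\Pi(X)=\E\,\Theta^TX\Theta,\qquad H(X)=W+\Pi(X),\qquad
F_K=\begin{bmatrix}I\\-K\end{bmatrix},\qquad \cL_K(X)=F_K^T\Pi(X)F_K .
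\]
The Cauchy--Schwarz inequality gives $\|\Pi(X)\|\le\|\Pi(I)\|\,\|X\|$.

A random complex matrix $\cA$ with finite second moments is called \emph{mean-square stable} if every solution of $x_{k+1}=\cA_kx_k$, with independent copies $\cA_k$ and deterministic $x_0$, satisfies $\sum_k\E\|x_k\|^2<\infty$. A real gain $K$ is \emph{stabilizing} if $\Theta F_K$ is mean-square stable. The input $u_k=-Kx_k$ then has cost $x_0^TP_Kx_0$, where the cost matrix $P_K$ is the unique solution of $P_K=F_K^TH(P_K)F_K$.

\begin{assumption}\label{ass:exist}
There are $P^*\in\Sym^n$ and a stabilizing gain $K^*$ such that
\begin{equation}\label{eq:are}
H(P^*)F_{K^*}=\begin{bmatrix}P^*\\0\end{bmatrix}.
\end{equation}
\end{assumption}

We call $P^*$ a \emph{stabilizing solution}. It is \emph{regular} if $H_{uu}(P^*)$ is invertible. In that case $K^*=H_{uu}(P^*)^{-1}H_{ux}(P^*)$, and \eqref{eq:are} is the usual ARE
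\[
P^*=H_{xx}(P^*)-H_{xu}(P^*)H_{uu}(P^*)^{-1}H_{ux}(P^*).
\]
Write $F_*=F_{K^*}$ and $\cL_*=\cL_{K^*}$. The closed-loop Gramian $Y^*=\sum_{k\ge0}\cL_*^k(I)$ satisfies $Y^*=\cL_*(Y^*)+I$. Under Assumption~\ref{ass:exist}, $\kappa$ denotes any number with
\begin{equation}\label{eq:kappa}
\kappa\ge\max\{2,\ \|W\|,\ \|\Pi(I)\|,\ \|P^*\|,\ \|K^*\|,\ \|Y^*\|\}.
\end{equation}

\begin{problem}
Compute $P^*$ and a corresponding stabilizing gain by policy evaluations and improvements, given neither an initial gain nor an approximation of $P^*$.
\end{problem}

\begin{remark}\label{rem:scope}
Let $v_k=u_k+K^*x_k$. If $\sum_k\E\|z_k\|^2<\infty$, then \eqref{eq:are} and a telescoping sum give
\[
V=x_0^TP^*x_0+\sum_{k\ge0}\E\,v_k^TH_{uu}(P^*)v_k .
\]
So $K^*$ is optimal among such inputs if $H_{uu}(P^*)\succeq0$. If the input is split between two players and the two diagonal blocks of $H_{uu}(P^*)$ are positive and negative semidefinite, then $K^*$ is a feedback saddle point. The $H_\infty$ game corresponds to $R=\diag(R_1,-\gamma^2I)$. These signs can be checked once $P^*$ is known, and we never use them to find it.

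Under the assumptions of \citet{pang}, a regular stabilizing solution exists by the classical regulator theory. If $C=0$, $Q\succeq I$ and $R\succeq I$, then $Y^*\preceq P^*$ and $K^{*T}K^*\preceq P^*$, so the last two entries of \eqref{eq:kappa} can be dropped.
\end{remark}

We will use three general facts. The first is a Lyapunov estimate.

\begin{lemma}\label{lem:lyap}
Let $Y\in\Sym^n$, $Y\succeq0$ and $\mu>0$.
\begin{itemize}
\item[(i)] If $\E\,\cA^\dagger Y\cA\preceq Y-\mu I$, then $\cA$ is mean-square stable, and the map $\cL(X)=\E\,\cA^TX\cA$ on $\Sym^n_{\mathbb C}$ satisfies $\|(I-\cL)^{-1}\|\le\|Y\|/\mu$.
\item[(ii)] If $F_K^\dagger\Pi(Y)F_K\preceq Y-\mu I$ for a complex $K$, then the same inequality holds for $\Re K$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Telescoping gives $\mu\sum_k\E\|x_k\|^2\le\|Y\|\|x_0\|^2$. If $x_k$ and $y_k$ are solutions driven by the same $\cA_k$, then $y_0^T\cL^k(X)x_0=\E\,y_k^TXx_k$. By the Cauchy--Schwarz inequality, $\sum_k\cL^k(X)$ converges and has norm at most $\|X\|\|Y\|/\mu$.

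(ii) For real $x$ and $F=F_K$, the number $x^TF^\dagger\Pi(Y)Fx$ is the sum of $x^T(\Re F)^T\Pi(Y)(\Re F)x$ and the nonnegative number $x^T(\Im F)^T\Pi(Y)(\Im F)x$.
\end{proof}

\begin{lemma}[\citealp{earle}]\label{lem:eh}
Let $\mathcal B$ be a nonempty, bounded, connected open subset of a complex Banach space, and let $f:\mathcal B\to\mathcal B$ be holomorphic. If $f(\mathcal B)$ has positive distance from the complement of $\mathcal B$, then $f$ has exactly one fixed point.
\end{lemma}

The third fact is the usual local estimate for Newton's method.

\begin{lemma}\label{lem:newton}
Let $f$ be holomorphic on a neighbourhood of the ball $\|X-X_\circ\|\le r$ in $\Sym^n_{\mathbb C}$, with values in $\Sym^n_{\mathbb C}$. Suppose that
\[
f(X_\circ+\Delta)=X_\circ+\cL(\Delta)+\cN(\Delta),\qquad \|\cN(\Delta)\|\le c\|\Delta\|^2\quad\text{for }\|\Delta\|\le r,
\]
where $\cL$ is linear and $\|(I-\cL)^{-1}\|\le a$. If $\|X-X_\circ\|\le\min\{r/2,\,1/(8ac)\}$, then $\|f'(X)-\cL\|\le1/(2a)$, the equation $P=f(X)+f'(X)(P-X)$ has a unique solution, and
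\[
\|P-X_\circ\|\le10ac\,\|X-X_\circ\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=X-X_\circ$; the case $\Delta=0$ is trivial. Cauchy's estimate on the ball of radius $\|\Delta\|$ about $\Delta$ gives $\|\cN'(\Delta)\|\le4c\|\Delta\|\le1/(2a)$. Hence $\|(I-f'(X))^{-1}\|\le2a$. The equation for $P$ reads $(I-f'(X))(P-X_\circ)=\cN(\Delta)-\cN'(\Delta)\Delta$, and its right side has norm at most $5c\|\Delta\|^2$.
\end{proof}

\section{Model-based CSPI algorithm design}\label{sec:based}

In this section the map $\Pi$ is known. We construct a family of scaled problems, relate their solutions to $P^*$, and then follow these solutions by PI.

For $\zeta\in\mathbb C$ and $X\in\Sym^n_{\mathbb C}$, define, whenever the inverses exist,
\begin{equation}\label{eq:scale}
\begin{gathered}
S=(I-\zeta X)^{-1},\qquad M=XS,\qquad G=H(M)+\zeta I,\qquad K=G_{uu}^{-1}G_{ux},\\
F=F_K,\qquad \cA=S\Theta F,\qquad \Phi_\zeta(X)=G_{xx}-G_{xu}K .
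\end{gathered}
\end{equation}
Here $S$ is the scaling matrix, $K$ is the improved gain, and $\cA$ is the closed loop of the scaled system $(SA,SB)$. The matrices $S$, $M$, $G$ and $\Phi_\zeta(X)$ are complex symmetric, and
\begin{equation}\label{eq:GF}
GF=\begin{bmatrix}\Phi_\zeta(X)\\0\end{bmatrix},\qquad\text{so that}\qquad \Phi_\zeta(X)=F^TGF=F^\dagger GF .
\end{equation}
For $\zeta=0$ there is no scaling, and $X=\Phi_0(X)$ is the ARE.

\begin{lemma}\label{lem:map}
Let $\eta=\Im\zeta>0$, $X\in\cU$ and $\beta\ge\max\{1,\|W\|,\|\Pi(I)\|\}$. Then the matrices in \eqref{eq:scale} exist, $\Phi_\zeta(X)$ is holomorphic in $(\zeta,X)$, and
\begin{align}
&\Im\Phi_\zeta(X)=\eta F^\dagger F+\E\,\cA^\dagger\big(\eta X^\dagger X+\Im X\big)\cA\ \succeq\ \eta I,\label{eq:energy}\\
&\|\Phi_\zeta(X)-Q-\zeta I\|\le g(\eta):=2\beta^2\eta^{-1}(1+\eta^{-1})^2,\label{eq:bound}\\
&\Phi_\zeta'(X)\Delta=\E\,\cA^T\Delta\cA .\label{eq:derivative}
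\end{align}
\end{lemma}

\begin{proof}
For $v\in\mathbb C^n$ and $y=(I-\zeta X)v$ we have
\[
\Im(y^\dagger Xv)=v^\dagger(\Im X)v+\eta\|Xv\|^2 .
\]
The right side is positive for $v\ne0$, so $S$ exists. Since $v=Sy$ and $Xv=My$, the same identity gives
\[
\Im M=S^\dagger\big(\Im X+\eta X^\dagger X\big)S\quad\text{and}\quad \eta\|My\|^2\le\|y\|\|My\| .
\]
Thus $\Im M\succ0$ and $\|M\|\le1/\eta$. Because $W$ and $\Theta$ are real, $\Im G=\eta I+\Pi(\Im M)\succeq\eta I$. Hence $G_{uu}$ is invertible and $\|G_{uu}^{-1}\|\le1/\eta$. The map $\Phi_\zeta(X)$ is rational with no pole on this domain, so it is holomorphic.

By \eqref{eq:GF}, $\Im\Phi_\zeta(X)=F^\dagger(\Im G)F$. This is \eqref{eq:energy}, since $F^\dagger F\succeq I$. Next,
\[
\Phi_\zeta(X)-Q-\zeta I=\Pi_{xx}(M)-H_{xu}(M)G_{uu}^{-1}H_{ux}(M),
\]
where $\|\Pi(M)\|\le\beta/\eta$ and $\|H(M)\|\le\beta(1+1/\eta)$. This gives \eqref{eq:bound}. Finally, differentiate $F^TGF$ in the direction $\Delta$. The derivative of $F$ contributes nothing, because its upper block and the lower block of $GF$ are zero. The derivative of $M$ is $S\Delta S$, and \eqref{eq:derivative} follows.
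\end{proof}

\begin{lemma}\label{lem:path}
For every $\zeta$ with $\Im\zeta>0$, the map $\Phi_\zeta$ has exactly one fixed point $p(\zeta)$ in $\cU$. The function $p$ is holomorphic. At $X=p(\zeta)$ the closed loop $\cA$ is mean-square stable, and
\begin{equation}\label{eq:resolvent}
\big\|\big(I-\Phi_\zeta'(p(\zeta))\big)^{-1}\big\|\le\|\Im p(\zeta)\|/\Im\zeta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B=\{X\in\cU:\|X-Q-\zeta I\|<2g(\eta)\}$. This set is open, bounded and convex, and it contains $Q+\zeta I$. By \eqref{eq:energy} and \eqref{eq:bound}, $\Phi_\zeta$ maps all of $\cU$ into a compact subset of $\mathcal B$. Lemma~\ref{lem:eh} gives existence and uniqueness. Stability and \eqref{eq:resolvent} follow from \eqref{eq:energy}, \eqref{eq:derivative} and Lemma~\ref{lem:lyap}(i) with $Y=\Im p(\zeta)$. The implicit function theorem and uniqueness then show that $p$ is holomorphic.
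\end{proof}

Nothing has been assumed about the system so far. The next lemma shows that $p$ selects the stabilizing solution among all solutions of the ARE.

\begin{lemma}\label{lem:distance}
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:exist}, $\|p(\ii\tau)-P^*\|\le2\kappa^4\tau$ for every $\tau>0$. In particular, $P^*$ is unique.
\item[(ii)] If Assumption~\ref{ass:exist} fails, then $\|\Im p(\ii\tau)\|/\tau\to\infty$ as $\tau\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\zeta=\ii\tau$ and $p=p(\zeta)$, and form the matrices \eqref{eq:scale} at $X=p$.

(i) Put $\Delta=p-P^*$ and $\cA_*=\Theta F_*$. By \eqref{eq:GF} we have $F_*^TGF=p$, and the transpose of \eqref{eq:are} gives $F_*^TH(P^*)F=P^*$. Hence
\[
\Delta=F_*^T\big(\zeta I+\Pi(M-P^*)\big)F .
\]
From $(I-\zeta p)S=I$ we get $M-P^*=\Delta S+\zeta P^*pS$. Therefore
\begin{equation}\label{eq:difference}
\Delta=\E\,\cA_*^T\Delta\cA+\zeta\big(F_*^TF+\E\,\cA_*^TP^*p\,\cA\big).
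\end{equation}
Let $y_{k+1}=\Theta_kF_*y_k$ and $x_{k+1}=S\Theta_kFx_k$ start from complex unit vectors and be driven by the same $\Theta_k$. Both recursions are mean-square stable, so $\E\,y_k^T\Delta x_k\to0$. Iterating \eqref{eq:difference} gives
\begin{equation}\label{eq:pairing}
y_0^T\Delta x_0=\zeta\sum_{k\ge0}\E\Big[(F_*y_k)^T(Fx_k)+(P^*y_{k+1})^T(p\,x_{k+1})\Big].
\end{equation}
We have $F_*^TF_*\preceq(1+\kappa^2)I$ and $\cL_*(P^{*2})\preceq\kappa^2\cL_*(Y^*)\preceq\kappa^3I$. Thus
\[
\sum_{k\ge0}\E\big(\|F_*y_k\|^2+\|P^*y_{k+1}\|^2\big)\le(1+\kappa^2+\kappa^3)\|Y^*\|\le2\kappa^4 .
\]
For the other factor, we telescope \eqref{eq:energy} and use $\Im p=\Im\Delta$:
\[
\tau\sum_{k\ge0}\E\big(\|Fx_k\|^2+\|p\,x_{k+1}\|^2\big)=x_0^\dagger(\Im p)x_0\le\|\Delta\| .
\]
The Cauchy--Schwarz inequality in \eqref{eq:pairing} now gives $\|\Delta\|\le\tau(2\kappa^4)^{1/2}(\|\Delta\|/\tau)^{1/2}$, which is the claim.

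(ii) Suppose that $Y=\Im p/\tau$ stays bounded along a sequence $\tau\downarrow0$. By \eqref{eq:energy},
\begin{equation}\label{eq:Y}
Y=F^\dagger F+\E\,(p\cA)^\dagger(p\cA)+\E\,\cA^\dagger Y\cA .
\end{equation}
So $F$ and $\E\,(p\cA)^\dagger(p\cA)$ are bounded. Since
\[
p=F^TGF=F^T(W+\zeta I)F+\E\,(\Theta F)^T(p\cA),
\]
$p$ is bounded too. Pass to a subsequence along which $p\to P$, $K\to K_\infty$ and $Y\to Y_\infty\succeq0$. The matrix $P$ is real because $\Im p=\tau Y\to0$. Moreover $S\to I$ and $G\to H(P)$. The real part of the limit of \eqref{eq:GF} is \eqref{eq:are} for the pair $(P,\Re K_\infty)$. The limit of \eqref{eq:Y} gives $F_{K_\infty}^\dagger\Pi(Y_\infty)F_{K_\infty}\preceq Y_\infty-I$, so $\Re K_\infty$ is stabilizing by Lemma~\ref{lem:lyap}. Hence Assumption~\ref{ass:exist} holds.
\end{proof}

It remains to follow $p(\ii\tau)$ from large to small $\tau$. Given $(\zeta,X)$, one step of PI first forms $S$, $M$ and $K$ by \eqref{eq:scale}. It then solves
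\begin{equation}\label{eq:eval}
P=F^T\big[W+\zeta I+\Pi(SPS-\zeta M^2)\big]F .
\end{equation}
This is the Lyapunov equation of the gain $K$ for the scaled system $(SA,SB)$, with stage weight $W+\zeta I-\zeta\Pi(M^2)$. We call one solution of \eqref{eq:eval} a \emph{policy evaluation}. Since $SXS-\zeta M^2=M$, equation \eqref{eq:eval} is the same as
\begin{equation}\label{eq:newtonform}
P=\Phi_\zeta(X)+\Phi_\zeta'(X)(P-X).
\end{equation}
Formulas \eqref{eq:derivative} and \eqref{eq:newtonform} remain valid for $\zeta=0$ wherever $H_{uu}(X)$ is invertible, and the step is then ordinary PI.

Let $\ell_0$ be the least integer such that $\ell_0\ge10$ and $2^{\ell_0}\ge\max\{\|W\|,\|\Pi(I)\|\}$. The algorithm has a single parameter, an integer $\ell\ge\ell_0$. Put
\begin{equation}\label{eq:schedule}
\beta=2^\ell,\quad N=23\ell,\quad J=3N(3N+\ell)=4830\,\ell^2,\quad \tau_j=2^{\,3N-j/(3N)},\quad \zeta_j=\ii\tau_j .
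\end{equation}
Then $\tau_0=\beta^{69}$ and $\tau_J=1/\beta$. The improvement at step $j$ is based on an extrapolation of the last $N$ value matrices,
\begin{equation}\label{eq:predict}
X_j=\zeta_jI+\sum_{s=1}^N(-1)^{s+1}\binom Ns\big(P_{j-s}-\zeta_{j-s}I\big).
\end{equation}

\begin{algorithm}[ht]
\caption{Model-based CSPI algorithm}\label{alg:based}
\begin{algorithmic}[1]
\STATE Choose $\ell\ge\ell_0$, use the schedule \eqref{eq:schedule}, and set $P_j=Q+\zeta_jI$ for $-N<j\le0$.
\FOR{$j=1,\dots,J$ (first phase)}
\STATE Compute $X_j$ from \eqref{eq:predict}.
\STATE Compute $S_j$, $M_j$ and $K_j$ from \eqref{eq:scale} at $(\zeta_j,X_j)$.
\STATE Solve \eqref{eq:eval} for $P_j$.
\ENDFOR
\STATE Set $\bar P_0=\Re P_J$ and $\bar K_0=\Re K_J$.
\FOR{$j=1,2,\dots$ (second phase)}
\STATE Set $\bar K_j=H_{uu}(\bar P_{j-1})^{-1}H_{ux}(\bar P_{j-1})$.
\STATE Solve $\bar P_j=F_{\bar K_j}^TH(\bar P_j)F_{\bar K_j}$ for $\bar P_j$.
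\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
Let $\ell\ge\ell_0$. For $1\le j\le J$, we have $X_j\in\cU$, the closed loop $\cA_j=S_j\Theta F_{K_j}$ is mean-square stable, equation \eqref{eq:eval} has a unique solution, and
\begin{equation}\label{eq:track}
\|P_j-p(\zeta_j)\|\le\beta^{-63},\qquad
\|X_j-p(\zeta_j)\|\le2\beta^{-40},\qquad
\|\Phi_{\zeta_j}(X_j)-X_j\|\le\beta^{-32}.
\end{equation}
This remains true if an error in $\Sym^n_{\mathbb C}$ of norm at most $\beta^{-64}$ is added to each $P_j$, $j\ge1$.
\end{lemma}

\begin{proof}
The function $g$ is decreasing and $\beta\ge2^{10}$. Hence
\begin{equation}\label{eq:gbound}
g(\eta)\le12\beta^3(1+6\beta)^2\le\beta^6\qquad\text{for }\eta\ge1/(6\beta).
\end{equation}
For $j\le0$ we have $g(\tau_j)\le8\beta^{-67}$, so the first bound in \eqref{eq:track} holds for the initial matrices by \eqref{eq:bound}. Fix $j\in\{1,\dots,J\}$, and assume that this bound holds for all earlier indices.

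\emph{Extrapolation.} The function $q(t)=p(\ii e^t)-Q-\ii e^tI$ is holomorphic in the strip $|\Im t|<\pi/2$. For real $t\ge-\ln\beta$ and complex $|\theta|\le1$,
\[
\Im(\ii e^{t+\theta})\ge\beta^{-1}e^{-1}\cos1\ge1/(6\beta).
\]
So $\|q(t+\theta)\|\le\beta^6$ by \eqref{eq:bound} and \eqref{eq:gbound}, and Cauchy's estimate gives $\|q^{(N)}(t)\|\le N!\,\beta^6$. Put $t_j=\ln\tau_j$ and $h=(\ln2)/(3N)$, so that $t_{j-s}=t_j+sh$ and $Nh<1/4$. Then
\[
\Big\|\sum_{s=0}^N(-1)^s\binom Ns q(t_{j-s})\Big\|
=\Big\|\int_{[0,h]^N}q^{(N)}(t_j+\theta_1+\dots+\theta_N)\,d\theta\Big\|
\le(Nh)^N\beta^6\le\beta^{-40}.
\]
The coefficients in \eqref{eq:predict} sum to one, and their absolute values sum to less than $2^N=\beta^{23}$. Therefore
\[
\|X_j-p(\zeta_j)\|\le\beta^{-40}+\beta^{23}\beta^{-63}=2\beta^{-40}.
\]

\emph{Evaluation.} Write $p=p(\zeta_j)$ and $\Phi=\Phi_{\zeta_j}$. By \eqref{eq:energy}, $\Im p\succeq\tau_jI\succeq\beta^{-1}I$. So the open ball of radius $1/\beta$ about $p$ lies in $\cU$, and it contains $X_j$. On this ball $\|\Phi(X)-p\|\le2\beta^6$, by \eqref{eq:bound} and \eqref{eq:gbound}. By Cauchy's estimate, the term of degree $d$ in the Taylor series of $\Phi(p+\Delta)-p$ has norm at most $2\beta^6(\beta\|\Delta\|)^d$. For $\|\Delta\|\le1/(2\beta)$ it follows that
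\begin{equation}\label{eq:taylor}
\|\Phi(p+\Delta)-p\|\le4\beta^7\|\Delta\|,\qquad
\|\Phi(p+\Delta)-p-\Phi'(p)\Delta\|\le4\beta^8\|\Delta\|^2 .
\end{equation}
Also $\|\Im p\|/\tau_j\le1+\beta^6/\tau_j\le2\beta^7$. By \eqref{eq:resolvent} and \eqref{eq:newtonform}, Lemma~\ref{lem:newton} applies with $r=1/(2\beta)$, $c=4\beta^8$ and $a=2\beta^7$. It gives a unique $P_j$, and
\[
\|P_j-p\|\le80\beta^{15}\cdot4\beta^{-80}\le\beta^{-64}.
\]
This closes the induction, even with the additional error.

\emph{Stability.} By \eqref{eq:taylor}, $\|\Phi(X_j)-X_j\|\le(4\beta^7+1)\,2\beta^{-40}\le\beta^{-32}$. Then \eqref{eq:energy} gives
\[
\E\,\cA_j^\dagger(\Im X_j)\cA_j\preceq\Im X_j-(\tau_j-\beta^{-32})I .
\]
Since $\tau_j\ge1/\beta$, Lemma~\ref{lem:lyap}(i) shows that $\cA_j$ is mean-square stable.
\end{proof}

\begin{theorem}\label{thm:main}
For every system \eqref{eq:system}, every $W\in\Sym^{n+m}$ and every $\ell\ge\ell_0$, the first phase of Algorithm~\ref{alg:based} is well defined. It uses $4830\,\ell^2$ policy evaluations, each with a mean-square stable scaled closed loop. Moreover:
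\begin{itemize}
\item[(i)] If Assumption~\ref{ass:exist} holds and $\ell\ge10\log_2\kappa+8$, then $\bar K_0$ stabilizes \eqref{eq:system}, and
\[
\|P_J-P^*\|\le3\kappa^4\,2^{-\ell},\qquad \|P_{\bar K_0}-P^*\|\le216\,\kappa^{13}\,2^{-\ell}.
\]
The first bound also holds for $\|\bar P_0-P^*\|$, and it implies $2^\ell\|\Im P_J\|\le3\kappa^4$.
\item[(ii)] If, in addition, $P^*$ is regular and $\kappa\ge\|H_{uu}(P^*)^{-1}\|$, then the second phase is well defined, all its gains are stabilizing, and
\[
\|\bar P_j-P^*\|\le2^{-2^j},\qquad\|\bar K_{j+1}-K^*\|\le2^{-2^j}\qquad(j\ge0).
\]
\item[(iii)] If Assumption~\ref{ass:exist} fails, then $2^\ell\|\Im P_J\|\to\infty$ as $\ell\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The opening statement follows from Lemma~\ref{lem:track}. Part (iii) follows from Lemma~\ref{lem:distance}(ii), because $\|P_J-p(\ii/\beta)\|\le\beta^{-63}$.

(i) Let $\tau=1/\beta$, so that $\tau\le1/(256\kappa^{10})$. Let $X=X_J$, and let $S,M,G,F$ be the matrices \eqref{eq:scale} at $(\zeta_J,X)$. By Lemmas~\ref{lem:distance}(i) and~\ref{lem:track}, both $P_J$ and $X$ lie within $3\kappa^4\tau$ of $P^*$. As $P^*$ is real, this proves the claims about $P_J$ and $\bar P_0$.

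The matrix $Y=\Im X/\tau$ satisfies $0\prec Y\preceq3\kappa^4I$. By \eqref{eq:energy} and the last bound in \eqref{eq:track},
\[
F^\dagger F+F^\dagger\Pi(S^\dagger YS)F\preceq Y+\beta^{-31}I .
\]
In particular $\|F\|\le2\kappa^2$. Since $\|X\|\le2\kappa$, we have $\|S-I\|\le3\kappa\tau\le1/3$, and so $\|S^\dagger YS-Y\|\le21\kappa^5\tau$. Using $F^\dagger F\succeq I$, we obtain
\[
F^\dagger\Pi(Y)F\preceq Y-I+\big(\beta^{-31}+84\kappa^{10}\tau\big)I\preceq Y-\tfrac12I .
\]
By Lemma~\ref{lem:lyap}, $\bar K_0$ is stabilizing and $\|(I-\cL_{\bar K_0})^{-1}\|\le6\kappa^4$.

To bound its cost, let $\bar F=\Re F=F_{\bar K_0}$. Then
\begin{align*}
(I-\cL_{\bar K_0})(P_{\bar K_0}-P^*)&=\bar F^TH(P^*)\bar F-P^*=(\bar F-F_*)^TH(P^*)\bar F\\
&=\Re\big[(\bar F-F_*)^T(H(P^*)-G)F\big].
\end{align*}
The second equality uses \eqref{eq:are}. The third holds because the upper block of $\bar F-F_*$ and the lower block of $GF$ are zero. Now $\|M-P^*\|\le6\kappa^2\tau+3\kappa^4\tau\le5\kappa^4\tau$, so $\|H(P^*)-G\|\le6\kappa^5\tau$. Also $\|\bar F-F_*\|\le3\kappa^2$. Hence
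\[
\|P_{\bar K_0}-P^*\|\le6\kappa^4\cdot3\kappa^2\cdot6\kappa^5\tau\cdot2\kappa^2=216\,\kappa^{13}\tau .
\]

(ii) Let $\Delta\in\Sym^n_{\mathbb C}$ with $\|\Delta\|\le r:=1/(2\kappa^2)$. Then $D=H_{uu}(P^*+\Delta)$ is invertible, and $\|D^{-1}\|\le2\kappa$. Put $U=\E\,B^T\Delta\Theta F_*$. Since $\|\E\,B^TB\|\le\kappa$ and $\|\cL_*(I)\|\le\kappa$, we have $\|U\|\le\kappa\|\Delta\|$. By \eqref{eq:are}, the substitution $u=v-K^*x$ transforms $H(P^*+\Delta)$ into
\[
\begin{bmatrix}P^*+\cL_*(\Delta)&U^T\\U&D\end{bmatrix}.
\]
It does not change the Schur complement of $D$. So the improved gain at $P^*+\Delta$ is $K^*+D^{-1}U$, and
\[
\Phi_0(P^*+\Delta)=P^*+\cL_*(\Delta)-U^TD^{-1}U .
\]
Lemma~\ref{lem:newton} applies to $\Phi_0$ with $c=2\kappa^3$ and $a=\kappa$, the latter by Lemma~\ref{lem:lyap}(i) with $Y=Y^*$. Let $e_j=20\kappa^4\|\bar P_j-P^*\|$. Part (i) gives $e_0\le1/2$. Whenever $e_j\le1/2$, the lemma gives $e_{j+1}\le e_j^2$. Thus $e_j\le2^{-2^j}$, and
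\[
\|\bar K_{j+1}-K^*\|\le2\kappa^2\|\bar P_j-P^*\|\le e_j .
\]
Finally, $\cL_{\bar K_{j+1}}=\Phi_0'(\bar P_j)$ lies within $1/(2\kappa)$ of $\cL_*$. Hence $\cL_{\bar K_{j+1}}(Y^*)\preceq Y^*-\frac12I$, and $\bar K_{j+1}$ is stabilizing.
\end{proof}

\begin{remark}
In the setting of \citet{pang}, part (ii) applies, and the second phase is the iteration of \citet{hewer}. The difference lies in the first phase. SPI chooses each factor so that the current gain remains stable. CSPI uses a fixed schedule, and stability is a consequence of \eqref{eq:energy}. That identity holds for every real symmetric $W$, which is why no sign condition is needed. The speed comes from the fact that $p$ is holomorphic in a strip of fixed width in the variable $\ln\tau$.
\end{remark}

\begin{remark}
Markov jump systems are a special case. Let there be $d$ modes $(A^{(s)},B^{(s)})$, with transition probabilities $\pi_{st}$. Draw $(s,t)$ uniformly and put
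\[
A=d\sqrt{\pi_{st}}\;e_te_s^T\otimes A^{(s)},\qquad B=d\sqrt{\pi_{st}}\;e_te_s^T\otimes B^{(s)},
\]
where the $e_s$ are the unit vectors of $\mathbb R^d$. With block diagonal $Q$, $C$ and $R$, all iterates are block diagonal, and for block diagonal pairs \eqref{eq:are} is the usual system of coupled Riccati equations.
\end{remark}

\section{Model-free CSPI algorithm design}\label{sec:free}

We now suppose that $\Pi$ is unknown, and express both steps of the iteration through data. The method is off-policy, so the complex gains are never applied to the plant.

\subsection{Model-free iteration}

The data are state--input pairs $z_0,\dots,z_{l-1}\in\mathbb R^{n+m}$, together with the second moments $\Sigma_t$ of the next state given $z_t$. For a deterministic system, $\Sigma_t=x_{t+1}x_{t+1}^T$ is read from one trajectory under any input. For a noisy system, we assume that the $\Sigma_t$ are known exactly. In both cases
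\begin{equation}\label{eq:moment}
\tr(X\Sigma_t)=z_t^T\Pi(X)z_t\qquad\text{for all }X\in\Sym^n_{\mathbb C}.
\end{equation}
We use the same rank condition as \citet{pang}:
\begin{equation}\label{eq:rank}
\text{the matrices }z_0z_0^T,\dots,z_{l-1}z_{l-1}^T\text{ span }\Sym^{n+m}.
\end{equation}
Given $(\zeta,X)$, the matrices $S$ and $M$ involve no model. The improvement step solves
\begin{equation}\label{eq:regimprove}
z_t^TGz_t=z_t^T(W+\zeta I)z_t+\tr(M\Sigma_t),\qquad 0\le t<l,
\end{equation}
for $G\in\Sym^{n+m}_{\mathbb C}$, and sets $K=G_{uu}^{-1}G_{ux}$ and $F=F_K$. The evaluation step solves
\begin{equation}\label{eq:regeval}
z_t^T\Gamma z_t-\tr\big(SF^T\Gamma FS\,\Sigma_t\big)=z_t^T(W+\zeta I)z_t-\zeta\tr(M^2\Sigma_t),\qquad 0\le t<l,
\end{equation}
for $\Gamma\in\Sym^{n+m}_{\mathbb C}$, and sets $P=F^T\Gamma F$. Both are linear systems. The second phase uses them with $\zeta=0$.

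\begin{lemma}\label{lem:regression}
Under \eqref{eq:rank}, the unique solution of \eqref{eq:regimprove} is the matrix $G$ of \eqref{eq:scale}. The map $\Gamma\mapsto F^T\Gamma F$ is a bijection from the solutions of \eqref{eq:regeval} to those of \eqref{eq:eval}.
\end{lemma}

\begin{proof}
By \eqref{eq:rank}, a complex symmetric matrix is determined by the values of its quadratic form at the $z_t$. Together with \eqref{eq:moment}, this proves the first claim. It also shows that \eqref{eq:regeval} is equivalent to
\[
\Gamma=W+\zeta I+\Pi\big(SF^T\Gamma FS-\zeta M^2\big).
\]
If $\Gamma$ solves this equation, then $P=F^T\Gamma F$ solves \eqref{eq:eval}. The inverse map is $P\mapsto W+\zeta I+\Pi(SPS-\zeta M^2)$.
\end{proof}

\subsection{Selection of $\ell$}

The matrix $\Pi(I)$ is the unique symmetric solution of $z_t^T\Pi(I)z_t=\tr\Sigma_t$, $0\le t<l$. So $\ell_0$ can be computed from the data. The number $\kappa$ is not available, and we therefore double $\ell$ from one run to the next. The cost of a run is proportional to $\ell^2$, so the earlier runs change the total only by a constant factor.

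\subsection{CSPI algorithm synthesis}

Algorithm~\ref{alg:free} combines the two regressions with this choice of $\ell$.

\begin{algorithm}[ht]
\caption{Model-free CSPI algorithm}\label{alg:free}
\begin{algorithmic}[1]
\STATE Collect data $(z_t,\Sigma_t)$ that satisfy \eqref{eq:rank}, and compute $\ell_0$.
\FOR{$\ell=\ell_0,\,2\ell_0,\,4\ell_0,\dots$}
\STATE Run the first phase of Algorithm~\ref{alg:based}, using \eqref{eq:regimprove} and \eqref{eq:regeval}.
\STATE Report $(\bar P_0,\bar K_0)$ and $\omega_\ell=2^\ell\|\Im P_J\|$.
\STATE Run $\ell^2$ steps of the second phase in the same way. Abandon them if some step has no unique solution.
\STATE If they were completed, report $(\bar P_{\ell^2},\bar K_{\ell^2})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
Let the data be exact and satisfy \eqref{eq:rank}, and let $0<\varepsilon<1/4$. The constants below are absolute.
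\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:exist}, some run of Algorithm~\ref{alg:free} that ends within a total of $O(\log^2(\kappa/\varepsilon))$ policy evaluations, and every later run, reports a stabilizing gain $\bar K_0$ with $\|\bar P_0-P^*\|\le\varepsilon$ and $\|P_{\bar K_0}-P^*\|\le\varepsilon$.
\item[(ii)] If also $P^*$ is regular and $\kappa\ge\|H_{uu}(P^*)^{-1}\|$, then some run that ends within a total of $O(\log^2\kappa+\log\log(1/\varepsilon))$ policy evaluations, and every later run, reports a stabilizing gain $\bar K_{\ell^2}$ with $\|\bar P_{\ell^2}-P^*\|\le\varepsilon$ and $\|\bar K_{\ell^2}-K^*\|\le\varepsilon$.
\item[(iii)] The numbers $\omega_\ell$ are bounded if Assumption~\ref{ass:exist} holds, and tend to infinity otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regression}, each run produces the iterates of Algorithm~\ref{alg:based}. A run uses at most $4831\,\ell^2$ evaluations, so all runs up to the parameter $\ell$ use at most $\frac43\cdot4831\,\ell^2$. Under Assumption~\ref{ass:exist}, $\ell_0=O(\log\kappa)$.

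By Theorem~\ref{thm:main}, the conclusion of (i) holds whenever $\ell\ge13\log_2\kappa+8+\log_2(1/\varepsilon)$. That of (ii) holds whenever $\ell\ge10\log_2\kappa+8$ and $\ell^2\ge1+\log_2\log_2(1/\varepsilon)$. In each case, the first parameter that meets the requirement is $\ell_0$ or is less than twice the threshold. This proves (i) and (ii). Part (iii) follows from parts (i) and (iii) of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:free} bounds the time after which all reports are accurate. To stop with a guaranteed accuracy on the basis of these results, one needs an upper bound on $\kappa$. Such a bound also gives a finite test: if $\ell\ge10\log_2\kappa+8$ and $\omega_\ell>3\kappa^4$, then no stabilizing solution satisfies \eqref{eq:kappa}.
\end{remark}

\section{Examples}\label{sec:examples}

We compare CSPI with real scaling on two examples that can be worked out by hand. With $s_j$ denoting the scale at step $j$, the first phase of SPI \citep[Lemma~2]{pang} is
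\begin{equation}\label{eq:spi}
\begin{gathered}
P_j=s_j^2(A-BK_j)^TP_j(A-BK_j)+Q+K_j^TRK_j,\\
K_{j+1}=(B^TP_jB+s_j^{-2}R)^{-1}B^TP_jA .
\end{gathered}
\end{equation}
The positive scales are nondecreasing, and they must satisfy $s_j\,\rho(A-BK_j)<1$.

The first example shows that a real path can break when the weight is indefinite. Let $n=m=1$, $A=2$, $B=R=1$, $C=0$ and $Q=-2/3$. Then $P^*=2$ and $K^*=4/3$ give a regular stabilizing solution, with closed loop $2/3$. Theorem~\ref{thm:main} applies. At the scale $1/2$, however, the ARE becomes $3P^2+2P+8=0$, which has no real root.

The second example satisfies all the assumptions of \citet{pang}. It shows that no analysis of \eqref{eq:spi}, and no rule for its scales, can give a bound like that of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:lower}
Let $n\ge2$, $\lambda=1+1/n$ and $\nu=1/(2n+2)$. Take $A=\diag(\lambda,\lambda^2,\dots,\lambda^n)$, $B=\nu I$, $Q=R=I$ and $C=0$. Then $\kappa=30(n+1)^2$ satisfies \eqref{eq:kappa} and bounds $\|H_{uu}(P^*)^{-1}\|$. For $K_0=0$ and every admissible choice of scales in \eqref{eq:spi}, none of the gains $K_j$ with $j\le n/2$ is stabilizing.
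\end{proposition}

\begin{proof}
We have $\|A\|\le e$. The gain $A/\nu$ has cost matrix $I+A^2/\nu^2\preceq30(n+1)^2I$, which bounds $P^*$. Also $\|\Pi(I)\|\le e^2+1$ and $H_{uu}(P^*)\succeq I$. The claim about $\kappa$ follows from Remark~\ref{rem:scope}.

All matrices in \eqref{eq:spi} are diagonal. Suppose that $s_j\le\lambda^{-d-1}$ for some $d\in\{1,\dots,n\}$, so that the same bound holds for all earlier scales. Let $k_t$ and $v_t$ be the $d$th diagonal entries of $K_t$ and $P_t$. If $t\le j$ and $0\le k_t\le1$, then
\[
0<v_t\le\frac{2}{1-\lambda^{-2}}\le\frac1\nu,\qquad
0\le k_{t+1}=\frac{s_t^2\nu v_t\lambda^d}{1+s_t^2\nu^2v_t}\le s_t^2\lambda^d\le1 .
\]
By induction from $k_0=0$, these bounds hold for all $t\le j$. The $d$th pole of $A-BK_{j+1}$ is therefore
\[
\frac{\lambda^d}{1+s_j^2\nu^2v_j}\ge\frac{\lambda^d}{1+\nu}\ge\lambda^{d-1}\ge1 .
\]
So $K_{j+1}$ is not stabilizing, and $s_{j+1}<\lambda^{1-d}$. Start from $s_0<\lambda^{-n}$, and apply this with $d=n-2j-1$ for $j=0,1,\dots$, as long as $d\ge1$. This covers all gains $K_{j+1}$ with $j+1\le n/2$.
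\end{proof}

On this family, SPI needs $\Omega(\sqrt\kappa)$ evaluations to find a stabilizing gain, and CSPI needs $O(\log^2\kappa)$. The comparison is asymptotic. The constants in \eqref{eq:schedule} are large and were chosen to keep the proofs short. The first phase also needs $O(\ell)$ bits of accuracy in the value matrices. We report no numerical experiments and make no claim about running times on small problems.

\section{Conclusion}\label{sec:conclusion}

Scaling by a complex matrix extends scaling policy iteration to systems with i.i.d.\ multiplicative noise and arbitrary symmetric weights. The method needs no initial gain, and it finds the mean-square stabilizing solution whenever there is one. It uses $O(\log^2(\kappa/\varepsilon))$ policy evaluations in general, and $O(\log^2\kappa+\log\log(1/\varepsilon))$ for a regular solution when $\kappa$ also bounds the inverse of the input block. The model-free version has the same guarantees under exact data and a rank condition. Open questions include the sample complexity when the second moments are estimated, a practical adaptive schedule, and whether $O(\log\kappa)$ evaluations suffice for the first phase.

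\end{document}
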